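\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Relative Error Quantiles Beyond Merging:\\ Sums and Arbitrary Monotone Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
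Mergeable quantile sketches summarize unions of data sets. Many distributions of interest, such as end-to-end latencies, are built also from sums, maxima, and other monotone functions of independent parts. Under these operations the errors of the operands add up. To estimate tail probabilities as small as $\tau$ within a factor $1\pm\eps$ after $n$ operations, known general methods need space polynomial in $n$ or in $1/\tau$.

We show that polylogarithmic space suffices for \emph{all} monotone operations, applied in any order. For unions and sums, our randomized sketch has size $O(\eps^{-1}\log(1/\tau)\log^{1.5}n)$. The optimal size for summarizing a single distribution offline is smaller only by the last factor. Other monotone operations, nested to depth $d$, cost a further factor $O(\sqrt d)$. A second sketch handles unbounded depth in size $O(\eps^{-2}\log^4(1/\tau)\log n)$. We prove that the quadratic dependence on $1/\eps$ is then necessary, and that deterministic sketches need $\Omega(\sqrt n)$ bits even for constant additive error. The upper bounds rest on a measure of error, defined through entropy, that no monotone operation increases.
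\end{abstract}

\section{Introduction}

A quantile sketch describes one source of measurements, for example the response times of a server, in small space. The quantity that a user experiences is usually assembled from many sources. A request is routed to one of several replicas, passes through several services in turn, and waits for the slowest of several parallel calls. Routing corresponds to a union of data sets, and this is the operation that \emph{mergeable} summaries support~\cite{ACH13}. If the parts are modeled as independent, the other two steps correspond to a sum and a maximum of random variables. Mergeability says nothing about these.

In such applications the tail matters most, so the error should be small relative to the probability being estimated. Cormode, Karnin, Liberty, Thaler, and Vesel\'y~\cite{CKLTV23} gave a sketch with this guarantee that survives any sequence of unions and has size linear in $1/\eps$. We ask whether a small sketch can survive the other operations too.

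Let $\calU$ be a totally ordered universe. All distributions in this paper have finite support, and $F_\mu(y)=\mu\{x: x\le y\}$ is the normalized rank of $y$ in $\mu$. An \emph{operation} $K$ assigns a distribution $K(x,x')$ on $\calU$ to each pair of items. It is \emph{monotone} if $F_{K(x,x')}(y)$ is nonincreasing in $x$ and in $x'$ for every $y$. To apply $K$ to distributions $\mu'$ and $\mu''$, draw $x\sim\mu'$ and $x'\sim\mu''$ independently and then draw from $K(x,x')$. The following operations are monotone.
\begin{itemize}[nosep]
\item A \emph{union} returns $x$ with a given probability $p$ and $x'$ otherwise. For multisets of sizes $N'$ and $N''$, the choice $p=N'/(N'+N'')$ is the usual merge.
\item A \emph{sum} returns $x+x'$. For multisets it forms all $N'N''$ pairwise sums. Here $+$ may be any one fixed associative, commutative, nondecreasing operation with an identity $0$.
\item Minima, maxima, thresholds, and steps of stochastically monotone Markov chains. (A unary operation ignores its second operand.)
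\end{itemize}

The input is a \emph{formula}: a binary tree with an item at each of its $n\ge2$ leaves and a monotone operation at each internal node. Its \emph{nesting depth} $d$ is the largest number of operations other than unions and sums on a path from the root to a leaf. A \emph{composable sketch} is computed from the leaves upwards. At each node it sees only the operation and the two sketches of the operands. The formula is arbitrary, but does not depend on the random bits. For formulas made of unions, this is full mergeability.

Let $F$ be the rank function of the distribution at the root. Given $0<\eps\le1$ and $0<\tau,\delta\le 1/2$, we want an estimate $\hat F$ such that for every $y\in\calU$,
\begin{equation}\label{eq:goal}
\Pr\Big[\,|\hat F(y)-F(y)|>\eps\max\{F(y),\tau\}\Big]\le\delta .
\end{equation}
We write $L=\ln(e/\tau)$. Our sketches answer $0$ whenever $F(y)=0$. So if the root is a multiset of size $N$, then $\tau=1/N$ gives multiplicative error for every rank, as in~\cite{CKLTV23}. Note that $N$ can be exponential in $n$. Reversing the order gives the same guarantee for the upper tail.

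Two general solutions are known. One carries $\Theta(\eps^{-2}/\tau)$ independent samples through the formula. The other rounds every intermediate distribution to accuracy $\eps/n$ and stores about $nL/\eps$ items. The factor $n$ arises because a union averages the errors of its operands, whereas a sum adds them. To our knowledge, no sketch of size polylogarithmic in both $n$ and $1/\tau$ was known, even for unions and sums alone.

\paragraph{Our result for unions and sums.}
Sizes are given in memory words, each holding an item, a weight, or an index. We assume that $\tau$ and upper bounds on $n$ and $d$ are known in advance.

\begin{theorem}\label{thm:main}
There is a randomized composable sketch that satisfies~\eqref{eq:goal} on every formula with at most $n$ leaves and nesting depth at most $d$, and has size
\[
O\Big(\eps^{-1}\cdot L\cdot\log n\cdot\sqrt{d+\log n}\cdot\log\tfrac1\delta\Big).
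\]
For formulas of height at most a given $h$, size $O(\eps^{-1}L\sqrt h\,\log\frac1\delta)$ suffices.
\end{theorem}

Thus, for constant $\delta$, any sequence of $n$ unions and sums that produces a multiset of size $N$ can be followed in $O(\eps^{-1}\log N\log^{1.5}n)$ words. Even an offline summary needs $\Omega(\eps^{-1}\log(\eps N))$ items~\cite[Appendix~A]{CKLTV23}. As a special case, the tail of a sum of independent random variables whose distributions arrive in a stream can be estimated in one pass and polylogarithmic space.

\paragraph{Unbounded nesting depth.}
Some natural formulas have nesting depth linear in $n$. An example is the waiting time in a queue, $W_{t+1}=\max\{0,W_t+X_t\}$. A different sketch removes the dependence on $d$.

\begin{theorem}\label{thm:deep}
There is a randomized composable sketch that satisfies~\eqref{eq:goal} on every formula with at most $n$ leaves, and has size $O(\eps^{-2}\cdot L^4\cdot\log n\cdot\log\frac1\delta)$.
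\end{theorem}

Both size bounds hold in the worst case. Both sketches access items only by comparing them and applying operations to them. One operation takes expected time polynomial in the size of the sketch and in the support sizes of the distributions $K(x,x')$. For bounded supports, the total time is therefore nearly linear in $n$.

\paragraph{Lower bounds.}
The change from $\eps^{-1}$ to $\eps^{-2}$ cannot be avoided, and neither can randomization. Both statements hold already for additive error, which~\eqref{eq:goal} implies, and for sketches that are arbitrary bit strings.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\eps$ be sufficiently small and $d\ge9$. A composable sketch that has additive error $\eps$ with probability $3/4$, on all formulas with $\poly(1/\eps)$ leaves and nesting depth at most $d$, needs $\Omega(\min\{\eps^{-1}d^{1/4},\eps^{-2}\})$ bits.
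\item A deterministic composable sketch with additive error $1/3$ needs $\Omega(\sqrt n)$ bits, even for nesting depth $2$.
\end{enumerate}
\end{theorem}

Up to factors polylogarithmic in $n/(\eps\tau)$, the optimal size is thus $\eps^{-1}$ for polylogarithmic nesting depth and $\eps^{-2}$ in general. Part~(b) contrasts with the case of unions, where determinism costs only logarithmic factors~\cite{ZW07}.

\paragraph{All quantiles and running time.}
The following two consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:all}
With $\log\frac1\delta$ replaced by $\log\frac{L}{\eps\delta}$, the sketches of Theorems~\ref{thm:main} and~\ref{thm:deep} are accurate for all $y$ simultaneously with probability $1-\delta$.
\end{corollary}

\begin{corollary}\label{cor:time}
Suppose that every operation is a union or a deterministic function computable in constant time. Then an estimate satisfying~\eqref{eq:goal} can be computed in time $n\,(d+1)^{2/3}\,\eps^{-4/3}\polylog\frac{n}{\eps\tau\delta}$.
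\end{corollary}

For small $d$, this improves on the time $n\eps^{-2}$ of Monte Carlo simulation even when only additive error is wanted.

\paragraph{Technical overview.}
Mergeable summaries work because of two rules: merging does not increase the error, and shrinking a summary adds a little to it~\cite{ACH13}. For rank error, the first rule fails under sums. We restore it by changing the measure of error. A random distribution $\hat\mu$ is a good summary of $\mu$ if, for every monotone function $g$, the entropy of the estimated mean of $g$ is a small fraction $\eta$ of the entropy of $g$ under $\mu$. The chain rule for entropy shows that any monotone operation maps independent summaries with parameter $\eta$ to a summary with the \emph{same} parameter.

Three further steps give the upper bounds. First, stratified sampling with suitable strata achieves parameter $\eta$ with only $O(\sqrt{L/\eta})$ items. Second, a formula of unions and sums can be rebalanced online, so that only $O(\log n)$ compactions lie on any path. Third, for formulas that cannot be rebalanced, we give a resampling scheme in which each step pays for its error with the entropy that it creates. These payments telescope along a path of any length.

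\paragraph{Organization of the paper.}
Section~\ref{s:description} describes the sketch of Theorem~\ref{thm:main}. Section~\ref{s:summaries} develops the measure of error, and Sections~\ref{s:compactor} and~\ref{s:full} apply it to one compaction and to the full sketch. Sections~\ref{s:deep} and~\ref{s:lower} prove Theorems~\ref{thm:deep} and~\ref{thm:lower}.

\subsection{Detailed Comparison to Prior Work}

\paragraph{Unions.}
We quote bounds for constant $\delta$. For additive error, $O(1/\eps)$ items suffice in a stream~\cite{KLL16}. For relative error, the fully mergeable ReqSketch~\cite{CKLTV23} stores $O(\eps^{-1}\log^{1.5}(\eps N))$ items. Gribelyuk, Sawettamalya, Wu, and Yu~\cite{GSWY25} obtained $\tilde O(\eps^{-1}\log(\eps N))$ in streams, and Domes and Vesel\'y~\cite{DV26} obtained such a bound with full mergeability. These sketches remain smaller than ours when unions are the only operation. From~\cite{CKLTV23} we take the plan of using unbiased compactions that protect low ranks, and of bounding the total variance that they cause for one query.

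\paragraph{Sums and other operations.}
Deterministic rounding of intermediate distributions underlies approximation schemes for counting knapsack solutions~\cite{GKM11,GMW18}, sums of random variables~\cite{LS14}, stochastic dynamic programs~\cite{HKL14}, and deadlines in trees of sums and maxima~\cite{CSW15}. The closest work in spirit is by Abo-Khamis, Im, Moseley, Pruhs, and Samadian~\cite{AIM21}, whose relative-error sketch supports both unions and sums; see~\cite{TCG23} for an application to quantiles over joins. In all these works the rounding errors of the summands add, so the summaries have size polynomial in the number of summands.

Counting knapsack solutions is the case of one query to a sum of two-valued variables. Following Feng and Jin~\cite{FJ25}, it now has randomized algorithms running in almost linear time~\cite{CMMZ26,Knap26}. These receive the whole instance and the query in advance and use the arithmetic of the weights. We do not improve on them for that problem.

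\paragraph{Particle methods.}
Splitting and merging weighted samples is a standard way to simulate rare events~\cite{HK96,DG05}. The general bound of~\cite{CDG11} requires stability assumptions and a number of particles proportional to the number of steps. Sorted stratified sampling of Markov chains appears in~\cite{LLT08}, and resampling along a tree in~\cite{LJN17}. Our bounds assume only monotonicity, and the sketch is built without knowing the query or the later operations.

\paragraph{Techniques used.}
Lemma~\ref{lem:product} adapts the standard proof that strong data processing inequalities tensorize~\cite{Rag16}. Strata whose width depends on the rank are used in $t$-digest~\cite{DE19}. Our rebalancing is an online form of Brent's method~\cite{Bre74}. The hard instance for Theorem~\ref{thm:lower}(a) is a random walk in a space-time random environment, whose fluctuations are studied in~\cite{BRS06}.

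\section{Description of the Algorithm}\label{s:description}

\subsection{The Stratified Compactor}

The basic subroutine, Algorithm~\ref{alg:compact}, replaces a distribution by a random one with small support. It cuts the interval of ranks into cells and keeps one random item from each. The widths of the cells are governed by the increasing function
\[
V(q)=q^2\ln(e/q)+\tau q,\qquad 0<q\le 1/2,\qquad V(0)=0 .
\]
For $q\ge\tau$, a cell at rank $q$ has width proportional to $q\sqrt{\ln(e/q)}$. The more obvious width, proportional to $q$, would cost an extra factor $\sqrt L$ in space.

\begin{algorithm}[t]
\caption{Compaction}\label{alg:compact}
\begin{algorithmic}[1]
\Require A distribution $\mu$ on $\calU$ and a parameter $0<\eta\le1/L$
\State Set $\theta=\sqrt{\eta/40}$, $q_0=0$, and $q_1=\theta^2\tau$
\State Set $q_{j+1}=\min\{1/2,\ q_j+\theta\sqrt{V(q_j)}\}$ for $j=1,2,\dots$, until some $q_J$ equals $1/2$
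\State Cut $(0,1)$ into \emph{cells} at the points $q_j$ and $1-q_j$
\For{each cell $I$, independently}
\State Draw $q$ uniformly from $I$
\State Output the item $Q_\mu(q)=\min\{x:F_\mu(x)\ge q\}$ with weight $|I|$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Full Sketch}

For formulas of small height we simply compact after every operation. For unbalanced formulas we postpone work, by storing what a sequence of unions and sums \emph{does} to its main operand.

Once the random choices are fixed, a sum shifts the main operand, and a union either keeps it or replaces it. So let $\calM$ consist of the formal \emph{shifts} $s_a:x\mapsto x+a$ and \emph{constants} $c_a:x\mapsto a$, for $a\in\calU$. They compose associatively:
\[
s_a\circ s_b=s_{a+b},\qquad s_a\circ c_b=c_{a+b},\qquad c_a\circ f=c_a .
\]
Order the shifts by their subscripts, and likewise the constants. A shift and a constant are incomparable. Composition is then nondecreasing in both arguments. To compact a distribution on $\calM$, we compact its conditional distributions on shifts and on constants independently, and keep the total mass of each.

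The sketch is a stack of \emph{entries}. An entry is a distribution on $\calM$ together with an integer \emph{level}. Levels strictly decrease from bottom to top, and the bottom entry is supported on constants. To \emph{join} two entries, form the distribution of $f'\circ f$, where $f$ and $f'$ are drawn independently from the lower and the upper entry, and compact it. To \emph{fold} a run of consecutive entries, repeatedly join the top two until one remains. Folding a whole stack gives a distribution on constants, which we identify with a distribution on $\calU$. Its rank function is the estimate $\hat F$.

A leaf with item $a$ has one entry of level $0$, the point mass at $c_a$. Algorithm~\ref{alg:combine} handles an internal node.

\begin{algorithm}[t]
\caption{Applying an operation $K$ to stacks $S'$ and $S''$}\label{alg:combine}
\begin{algorithmic}[1]
\Require The bottom levels satisfy $\ell'\ge\ell''$ (otherwise swap the stacks and the arguments of $K$)
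\State Fold $S''$ into a distribution $\hat\mu''$ on $\calU$
\If{$K$ is neither a union nor a sum}
\State Fold $S'$ into $\hat\mu'$, apply $K$ to $\hat\mu'$ and $\hat\mu''$, and compact
\State \Return the result as a single entry of level $\ell'$
\EndIf
\If{$K$ is a sum}
\State Let $\hat\nu$ be the distribution of $s_X$ for $X\sim\hat\mu''$
\Else \Comment{A union that returns its first operand with probability $p$}
\State Let $\hat\nu$ give $s_0$ with probability $p$, and otherwise $c_X$ for $X\sim\hat\mu''$
\EndIf
\If{$S'$ has entries of level less than $\ell''$}
\State Pop and fold them, and replace $\hat\nu$ by the join of the result (lower) with $\hat\nu$ (upper)
\EndIf
\State Push $\hat\nu$ onto $S'$ with level $\ell''$
\While{the top two entries of $S'$ have the same level $\ell$}
\State Replace them by their join, with level $\ell+1$
\EndWhile
\State \Return $S'$
\end{algorithmic}
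\end{algorithm}

\subsection{Informal Outline of the Analysis}

Fix $y$ with $F(y)\ge\tau$, and condition on the event that the root has value at most $y$. This changes the distribution at each node $v$. Let $D_v$ be the Kullback--Leibler divergence of the new distribution from the old one. Nodes with disjoint subtrees are independent before conditioning, so their divergences sum to at most $\ln(1/F(y))\le L$. In other words, a rare event cannot depend strongly on many nodes.

A compaction at $v$ contributes about $\eta D_v$ to the relative variance of $\hat F(y)$, although it knows neither $y$ nor the rest of the formula. A whole layer of compactions therefore contributes about $\eta L$, however many nodes it has. With $h$ layers we need $\eta\approx\eps^2/(Lh)$, and each compaction outputs $O(\sqrt{L/\eta})=O(\eps^{-1}L\sqrt h)$ items. This outline ignores the interaction between errors at different nodes. The next section accounts for it.

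\section{A Measure of Error That Composes}\label{s:summaries}

Write $\mu g$ for the mean of $g$ under $\mu$, and let $\psi(a)=a\ln a$ with $\psi(0)=0$. The \emph{entropy} of a random variable $W\ge0$ is $\Ent(W)=\E\psi(W)-\psi(\E W)$. We write $\Ent_\mu(g)$ for $\Ent(g(X))$ with $X\sim\mu$. We use two standard properties (see~\cite{BLM13}). Entropy is convex in $W$, and it obeys the chain rule
\[
\Ent(W)=\Ent(\E[W\mid\calG])+\E\Ent(W\mid\calG).
\]
If $m=\E W>0$, then $\Ent(W)=\E\kappa_m(W)$, where $\kappa_m(a)=a\ln(a/m)-a+m$. The function $\kappa_m$ is convex with minimum $\kappa_m(m)=0$. From $\kappa_m''(a)=1/a$ and $\ln z\le z-1$ we get
\begin{equation}\label{eq:kappa}
\frac{(a-m)^2}{2\max\{a,m\}}\le\kappa_m(a)\le\frac{(a-m)^2}{m},
\end{equation}
and hence
\begin{equation}\label{eq:varent}
\E W\cdot\Ent(W)\le\Var(W)\le 2\max W\cdot\Ent(W).
\end{equation}

We work on partially ordered sets, with products ordered coordinatewise. A \emph{test} is a nonincreasing function with values in $[0,1]$. For a Markov kernel $K$, let $Kg(x)$ be the mean of $g$ under $K(x)$, and let $\mu K$ be the output distribution on input $\mu$. The kernel is \emph{monotone} if $Kg$ is a test whenever $g$ is. For operations this agrees with the earlier definition, because on a finite chain every test is a convex combination of indicators of initial segments.

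\begin{definition}
A random distribution $\hat\mu$ is an \emph{$\eta$-summary} of $\mu$ if $\E\hat\mu=\mu$ and every test $g$ satisfies
\[
\Ent(\hat\mu g+\tau)\le\eta\cdot\Ent_\mu(g).
\]
\end{definition}

The entropy on the left is over the randomness of $\hat\mu$. We first check that this notion implies the guarantee we want. Put $\eta^*=\eps^2/(48L)$.

\begin{lemma}\label{lem:query}
If $\hat\mu$ is an $\eta^*$-summary of $\mu$, then $\hat F=F_{\hat\mu}$ satisfies~\eqref{eq:goal} for $F=F_\mu$ and $\delta=1/4$.
\end{lemma}
\begin{proof}
Let $g$ be the indicator of $\{x\le y\}$, let $W=\hat F(y)+\tau$, and let $m=\E W=F(y)+\tau$. Since $q\ln(e/q)$ increases on $(0,1]$, we have $\Ent_\mu(g)=F(y)\ln(1/F(y))\le\max\{F(y),\tau\}L\le mL$. Thus $\E\kappa_m(W)\le\eta^*mL=\eps^2m/48$. If the estimate fails, then $|W-m|>\eps m/2$, so $\kappa_m(W)\ge\min_\pm\kappa_m(m\pm\eps m/2)\ge\eps^2m/12$ by~\eqref{eq:kappa}. Markov's inequality finishes the proof.
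\end{proof}

For smaller $\delta$, we keep $O(\log\frac1\delta)$ independent copies of the sketch and return the median estimate. It therefore suffices to construct $\eta^*$-summaries. The key property is that operations on summaries cost nothing.

\begin{lemma}\label{lem:product}
Let $\hat\mu_1,\dots,\hat\mu_k$ be independent $\eta$-summaries of $\mu_1,\dots,\mu_k$, and let $K$ be a monotone kernel on the product of their domains. Then $(\hat\mu_1\otimes\dots\otimes\hat\mu_k)K$ is an $\eta$-summary of $(\mu_1\otimes\dots\otimes\mu_k)K$.
\end{lemma}
\begin{proof}
Unbiasedness follows from independence. First let $k=2$ and let $K$ be the identity. For a test $g$, put $W=(\hat\mu_1\otimes\hat\mu_2)g+\tau$ and define the tests
\[
g_1(x)=\sum_{x'}\mu_2(x')g(x,x'),\qquad g_2(x')=\sum_x\hat\mu_1(x)g(x,x').
\]
Then $\E[W\mid\hat\mu_1]=\hat\mu_1g_1+\tau$, which has entropy at most $\eta\Ent_{\mu_1}(g_1)$. Given $\hat\mu_1$, the test $g_2$ is fixed and $W=\hat\mu_2g_2+\tau$. By convexity,
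\[
\Ent(W\mid\hat\mu_1)\le\eta\Ent_{\mu_2}(g_2)\le\eta\sum_x\hat\mu_1(x)\Ent_{\mu_2}(g(x,\cdot)).
\]
Taking expectations and using the chain rule twice gives
\[
\Ent(W)\le\eta\Big(\Ent_{\mu_1}(g_1)+\sum_x\mu_1(x)\Ent_{\mu_2}(g(x,\cdot))\Big)=\eta\Ent_{\mu_1\otimes\mu_2}(g).
\]
Larger $k$ follows by induction. Finally, if $\hat\mu$ is an $\eta$-summary of $\mu$ and $K$ is monotone, then $\Ent(\hat\mu Kg+\tau)\le\eta\Ent_\mu(Kg)\le\eta\Ent_{\mu K}(g)$, again by the chain rule.
\end{proof}

\begin{lemma}\label{lem:add}
Let $\hat\mu$ be an $\eta_1$-summary of $\mu$. Suppose that, conditioned on the randomness used for $\hat\mu$, the distribution $\tilde\mu$ is an $\eta_2$-summary of $\hat\mu$. Then $\tilde\mu$ is an $(\eta_1+\eta_2)$-summary of $\mu$.
\end{lemma}
\begin{proof}
Unbiasedness is clear. The chain rule gives $\Ent(\tilde\mu g+\tau)\le\eta_1\Ent_\mu(g)+\eta_2\E\Ent_{\hat\mu}(g)$. By Jensen's inequality, $\E\Ent_{\hat\mu}(g)=\mu(\psi\circ g)-\E\psi(\hat\mu g)\le\Ent_\mu(g)$.
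\end{proof}

\section{Analysis of the Stratified Compactor}\label{s:compactor}

\begin{lemma}\label{lem:compactor}
Algorithm~\ref{alg:compact} outputs an $\eta$-summary $\hat\mu$ of $\mu$ with $O(\sqrt{L/\eta})$ items.
\end{lemma}
\begin{proof}
We first count the cells. At most $1+q/(\theta\sqrt{V(q)})$ of them start in a dyadic range $[q,2q)\subseteq(0,1/2)$, and
\[
q/\sqrt{V(q)}\le\min\Big\{\sqrt{q/\tau},\ 1/\sqrt{\ln(e/q)}\Big\}.
\]
These bounds sum to $O(1)$ over the ranges with $q\le\tau$, and to $O(\sqrt L)$ over the others. Only $O(L+\log(1/\theta))$ ranges meet $[q_1,1/2)$. Since $\theta\le1/\sqrt L$, there are $O(\sqrt L/\theta)$ cells in total.

The output is unbiased, because $Q_\mu$ maps the uniform distribution to $\mu$. Fix a test $g$ and let $G=g\circ Q_\mu$, a nonincreasing function on $(0,1)$. Put $m=\int G=\mu g$ and $H=\int\kappa_m(G)=\Ent_\mu(g)$; the case $m=0$ is trivial. By~\eqref{eq:varent}, it suffices to show
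\begin{equation}\label{eq:varbound}
\Var(\hat\mu g)=\sum_I|I|^2\Var(G\mid I)\le40\theta^2(m+\tau)H .
\end{equation}
The two outer cells have width $\theta^2\tau$. By~\eqref{eq:varent} and the chain rule, they contribute at most $2\theta^2\tau\sum_I|I|\Ent(G\mid I)\le2\theta^2\tau H$.

For the other cells, let $c=G(1/2)$ and $u_j=G(q_j)-c$, so that $u_1\ge\dots\ge u_J=0$. The variance of $G$ on $(q_j,q_{j+1})$ is at most $(u_j-u_{j+1})^2/4\le(u_j^2-u_{j+1}^2)/4$. Summing by parts, the cells in the left half contribute at most
\[
\frac{\theta^2}4\sum_{j=1}^{J-1}V(q_j)(u_j^2-u_{j+1}^2)
=\frac{\theta^2}4\sum_{j=1}^{J-1}u_j^2\big(V(q_j)-V(q_{j-1})\big)
\le\frac{\theta^2}4\int_0^{1/2}(G-c)^2V'.
\]
The right half is symmetric, with $c-G(1-q_j)$ in place of $u_j$. So all these cells contribute at most $\frac{\theta^2}4\int_0^1(G-c)^2v$, where $v(q)=V'(\min\{q,1-q\})$. Note that $V'(q)\le2q\ln(e/q)+\tau\le3$.

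We claim that for every $q$,
\begin{equation}\label{eq:pointwise}
(G(q)-m)^2\,v(q)\le45(m+\tau)\,\kappa_m(G(q)).
\end{equation}
Let $r=G(q)/m$. If $r\le e^2$, this follows from~\eqref{eq:kappa} and $v\le3$, as $6e^2<45$. Suppose $r>e^2$. Monotonicity gives $qG(q)\le m$, so $q\le1/r$ and $q\ln(e/q)\le(1+\ln r)/r$. Also $\kappa_m(G(q))\ge mr(\ln r-1)\ge mr(1+\ln r)/3$. Hence
\[
(G(q)-m)^2\cdot2q\ln(e/q)\le2m^2r(1+\ln r)\le6m\,\kappa_m(G(q)).
\]
Since $G\le1$, inequality~\eqref{eq:kappa} gives $\tau(G(q)-m)^2\le2\tau\kappa_m(G(q))$. This proves~\eqref{eq:pointwise}.

It remains to compare $c$ with $m$. On one half of $(0,1)$ we have $\kappa_m(G)\ge\kappa_m(c)$: the left half if $c\ge m$, and the right half otherwise. Thus $\kappa_m(c)\le2H$. As $c\le2m$, inequality~\eqref{eq:kappa} gives $(c-m)^2\le8mH$. Therefore
\[
\int(G-c)^2v\le2\int(G-m)^2v+6(c-m)^2\le138(m+\tau)H .
\]
Since $138/4+2<40$, this proves~\eqref{eq:varbound}.
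\end{proof}

The same conclusion holds on $\calM$. Indeed, recombining the shifts and the constants with fixed masses is a monotone kernel from $\calU\times\calU$ to $\calM$, so Lemma~\ref{lem:product} applies.

\section{Analysis of the Full Sketch}\label{s:full}

The levels, and the choice of which entries are joined, depend only on the formula. So each entry has an \emph{ideal} version, obtained by running the algorithm without compactions. Ideal joins are exact compositions. By associativity and induction over the formula, folding the ideal stack of a node gives exactly the distribution of that node.

Say that an entry has \emph{cost} at most $t$ if it is a $t\eta$-summary of its ideal version. Entries that exist at the same time are built from disjoint sets of random bits, so they are independent. By Lemmas~\ref{lem:product}, \ref{lem:add}, and~\ref{lem:compactor}, joining entries of costs $t$ and $t'$ gives cost at most $\max\{t,t'\}+1$. The same holds for any monotone operation followed by a compaction.

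\begin{lemma}\label{lem:stack}
Consider a node whose subformula has $n$ leaves and nesting depth at most $d$. The levels $\ell_1>\ell_2>\cdots$ in its stack satisfy $\sum_i2^{\ell_i}\le n$. The bottom entry has cost at most $3\ell_1+2d$, and every other entry has cost at most $3\ell_i+2d+2$. The fold of the stack has cost at most $3\ell_1+2d+1$.
\end{lemma}
\begin{proof}
Algorithm~\ref{alg:combine} never increases the sum of $2^{\ell}$ over all entries of its two operands. This gives the first claim.

Next we derive bounds on folds from the bounds on entries. A run of entries with levels at most $\ell$ folds to cost at most $3\ell+2d+3$. Indeed, by induction on $\ell$, those with level below $\ell$ fold to cost at most $3\ell+2d$, and at most one further join is needed. For a whole stack, the entries above the bottom fold to cost at most $3\ell_1+2d$, so the final cost is at most $3\ell_1+2d+1$.

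We prove the bounds on entries by induction over the formula. A leaf has cost $0$. If $K$ is neither a union nor a sum, its operands have nesting depth at most $d-1$. Both folds have cost at most $3\ell'+2d-1$, so the new entry has cost at most $3\ell'+2d$.

Otherwise, $\hat\mu''$ has cost at most $3\ell''+2d+1$. So does $\hat\nu$, which is its image under a monotone kernel. The popped entries fold to cost at most $3\ell''+2d$. Hence the pushed entry has cost at most $3\ell''+2d+2$. It is not at the bottom, because $\ell'\ge\ell''$. Each join in the final loop produces an entry of level $\ell+1$ and cost at most $3(\ell+1)+2d$, which is allowed even at the bottom.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=3\log_2n+2d+1$ and $\eta=\eta^*/h$. By Lemma~\ref{lem:stack}, the fold of the final stack is an $\eta^*$-summary of the distribution at the root, so Lemma~\ref{lem:query} applies. A stack has at most $\log_2n+1$ entries, each with $O(\sqrt{L/\eta})=O(\eps^{-1}L\sqrt h)$ items.

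For a formula of height at most $h$, again put $\eta=\eta^*/h$, but keep a single distribution and compact it after every operation. The cost at a node is then at most its height.
\end{proof}

\section{Handling Unbounded Nesting Depth}\label{s:deep}

A compaction adds $\eta$ to the error even if the preceding operation changed almost nothing. On a long path this is too expensive. We now keep a large array of samples, and store it compactly by letting samples outside the tail share their values.

\subsection{The Sketch}

Let $\Lambda=\lceil\log_2(1/\tau)\rceil$, and let $b$ be a positive integer to be chosen. There are $M=b2^\Lambda$ \emph{slots}, arranged as the leaves of $b$ complete binary trees of height $\Lambda$. A \emph{block} of height $j$ is the set of slots below a node of height $j$. Its weight is $w_j=2^j/M$.

The sketch partitions the slots into blocks, called \emph{pieces}, and labels each piece with an item. It represents the distribution $\hat\mu$ of the label of a uniformly random slot. It also stores a level. A leaf of the formula has level $0$ and $b$ pieces, all labeled with its item.

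A \emph{pair} is a block whose two halves are both pieces. To \emph{collapse} a pair with labels $x$ and $x'$ is to make it one piece, labeled $x$ or $x'$ according to a fair coin. If the pair has height $j$, the collapse is \emph{safe} for a distribution $\nu$ when
\[
F_\nu(\min\{x,x'\})\ge2^{j-\Lambda}.
\]

Consider an operation $K$ on sketches $\hat\mu'$ and $\hat\mu''$ with levels $\ell'\ge\ell''$, after a swap if necessary. Define the monotone kernel $P(x)=\sum_{x'}\hat\mu''(x')K(x,x')$ and update the first sketch by Algorithm~\ref{alg:step}. The new level is $\ell'$ if $\ell'>\ell''$, and $\ell'+1$ otherwise. Thus levels never exceed $\log_2n$.

\begin{algorithm}[t]
\caption{Applying a monotone kernel $P$ to the sketch $\hat\mu$}\label{alg:step}
\begin{algorithmic}[1]
\State Set $\nu=\hat\mu P$ \label{ln:first}
\State Make each slot a piece, and replace its label $x$ by an independent draw from $P(x)$
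\For{$j=1,\dots,\Lambda$}
\State Collapse every pair of height $j$ whose collapse is safe for $\nu$ \label{ln:last}
\EndFor
\While{some collapse is safe for the current distribution $\hat\mu$}
\State Perform one such collapse
\EndWhile
\end{algorithmic}
\end{algorithm}

We call lines~\ref{ln:first}--\ref{ln:last} one \emph{phase}, and each iteration of the final loop another phase. Sampling the first phase efficiently is discussed after the analysis.

\subsection{Analysis}

\begin{lemma}\label{lem:pieces}
Algorithm~\ref{alg:step} ends with at most $b(1+2\Lambda^2)$ pieces. After its first phase, the same bound holds in expectation.
\end{lemma}
\begin{proof}
At the end, each pair of height $j$ has a half whose label $z$ satisfies $F_{\hat\mu}(z)<2^{j-\Lambda}$. Such labels have total mass less than $2^{j-\Lambda}$, and the half has weight $2^{j-1-\Lambda}/b$. So there are at most $2b$ pairs of each height. Call a block \emph{split} if it strictly contains a piece. Every split block contains a pair, and a pair lies in at most $\Lambda$ blocks. Hence there are at most $2b\Lambda^2$ split blocks. The number of pieces is $b$ plus the number of split blocks.

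After the first phase, use $F_\nu$ in place of $F_{\hat\mu}$. Collapses preserve the expectation of $\hat\mu$, which is $\nu$. So the labels with $F_\nu(z)<2^{j-\Lambda}$ have expected mass less than $2^{j-\Lambda}$, and the same count applies.
\end{proof}

The next bound does not depend on the number $T$ of steps.

\begin{lemma}\label{lem:path}
Start from the sketch of a point mass $\mu_0$, and apply Algorithm~\ref{alg:step} with fixed monotone kernels $P_1,\dots,P_T$. The result $\hat\mu$ is an $\eta_0$-summary of $\mu=\mu_0P_1\cdots P_T$, where $\eta_0=2(\Lambda+1)/b$.
\end{lemma}
\begin{proof}
Draws and collapses are unbiased, so $\E\hat\mu=\mu$. Fix a test $g$, and define the tests $g_t=P_{t+1}\cdots P_Tg$. The \emph{value} of a slot that has made $t$ draws and has label $x$ is $g_t(x)$. Let $Z_B$ be the average value in a block $B$, and let $Z$ be the average over all slots. Initially $Z=\mu g$, and finally $Z=\hat\mu g$. Define
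\[
\Phi_j=\sum_{B\text{ of height }j}w_j\,\psi(Z_B),\qquad\Phi=\sum_{j=0}^\Lambda\Phi_j .
\]
Initially $\Phi_j=\psi(\mu g)$. Finally $\Phi_j\le\Phi_0=\hat\mu(\psi\circ g)$ by convexity. So over the whole process, $\Phi$ increases in expectation by at most $(\Lambda+1)\Ent_\mu(g)$.

A \emph{move} is a draw in one slot, which is a block of height $0$, or a collapse. Condition on the history before a move in a block $B$ of height $j$. The move replaces $Z_B$ by a random variable $Y$ with mean $Z_B$. In particular, $Z$ is a martingale. The expected change of $\Phi_j$ is $w_j\Ent(Y)$. For $i>j$, the expected change of $\Phi_i$ is nonnegative by Jensen's inequality. For $i<j$ it is zero, since a collapse copies a uniformly chosen half of $B$ onto the other half. Thus~\eqref{eq:varent} gives
\begin{equation}\label{eq:move}
\Var(\Delta Z)=w_j^2\Var(Y)\le2\,(w_j\max Y)\cdot\E[\Delta\Phi].
\end{equation}

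Let $Z^\circ$ be the value of $Z$ at the start of the phase that contains the move. We claim that $w_j\max Y\le(Z^\circ+\tau)/b$. For a draw, this holds because $w_0\le\tau/b$. A collapse during step $t$ is safe for a distribution $\nu$ with $\nu g_t=Z^\circ$; in the first phase this uses $P_tg_t=g_{t-1}$. If $z$ is the smaller of its two labels, then, as $g_t$ is nonincreasing,
\[
w_j\max Y=2^{j-\Lambda}g_t(z)/b\le F_\nu(z)g_t(z)/b\le\nu g_t/b .
\]

Now condition on the history at the start of a phase. Martingale increments are orthogonal, so summing~\eqref{eq:move} shows that the variance of $Z$ at the end of the phase is at most $2(Z^\circ+\tau)/b$ times the expected increase of $\Phi$ in the phase. By~\eqref{eq:varent}, the conditional entropy of $Z+\tau$ is at most $2/b$ times that increase. The number of phases is bounded, so the chain rule over all phases yields
\[
\Ent(\hat\mu g+\tau)\le\frac2b\,(\Lambda+1)\Ent_\mu(g).\qedhere
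\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We show by induction on $\ell$ that a sketch of level $\ell$ is an $\ell\eta_0$-summary of the distribution at its node. Sketches of level $0$ belong to leaves and are exact.

From a node of level $\ell\ge1$, follow the updated operands down to a leaf. The side operands along this path have disjoint subformulas and levels at most $\ell-1$. Their sketches are therefore independent $(\ell-1)\eta_0$-summaries. The operations on the path together form one monotone kernel in the side operands. By Lemma~\ref{lem:product}, applying this kernel exactly to their sketches gives an $(\ell-1)\eta_0$-summary of the true distribution. Conditioned on those sketches, this summary is the distribution $\mu_0P_1\cdots P_T$ of Lemma~\ref{lem:path}. Lemmas~\ref{lem:path} and~\ref{lem:add} complete the induction.

Choose $b=\lceil2(\Lambda+1)\log_2(n)/\eta^*\rceil=O(\eps^{-2}L^2\log n)$. Then Lemma~\ref{lem:query} gives the error bound, and Lemma~\ref{lem:pieces} gives the size bound.
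\end{proof}

\paragraph{Update time.}
The first phase can be sampled without visiting all $M$ slots. Consider a block of height $j$ inside an old piece with label $x$. After heights up to $j$ are processed, it is either a piece with some label $z$, say with probability $\pi_j(z)$, or it is split. With $A_j=\{z:F_\nu(z)\ge2^{j-\Lambda}\}$, we have
\[
\pi_0=P(x),\qquad\pi_j(z)=\mathbf 1[z\in A_j]\,\pi_{j-1}(z)\,\pi_{j-1}(A_j).
\]
Draw the state of each old piece from this law. Whenever a block of height $j$ comes out split, draw the states of its halves from the product law, conditioned on their not both being pieces with labels in $A_j$, and recurse. Then perform the collapses above the old pieces directly. A block found to be split stays split until the phase ends, so by Lemma~\ref{lem:pieces} we visit $O(b\Lambda^2)$ blocks in expectation. Each later phase removes a piece. The expected time is thus polynomial in $b$, $\Lambda$, and the support sizes of the $P(x)$.

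\section{Lower Bounds}\label{s:lower}

In this section $\calU$ is the real line, and a sketch is any string of $S$ bits. The algorithm may use unlimited computation, shared random bits, and the position of the current node. We specify each unary operation on a finite set of inputs. It extends monotonically to the line by rounding the input to a nearest point of that set.

\subsection{Randomized Sketches}

We build a random walk whose steps have small biases. Each bias is a product of two signs that are revealed by consecutive operations. The sketch has to forget most of the first signs before it learns the second ones.

\paragraph{The instance.}
Let $k\ge2$ be even, $T=k^2$, and $\gamma=1/200$. The walk starts from the uniform distribution $u$ on $\{1,\dots,k\}$. For $1\le t\le T$ and $1\le j\le k+T$, choose independent uniform signs $a_{t,j}$ and $\sigma_{t,j}$. Round $t$ consists of two operations, where $a=a_{t,j}$ and $\sigma=\sigma_{t,j}$.
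\begin{enumerate}[nosep]
\item Move from $j$ to $j+0.1$, $j+0.2$, or $j+0.3$, with probabilities $\frac14-2\gamma a$, $\frac12+4\gamma a$, and $\frac14-2\gamma a$.
\item From these three points, move to $j+1$ with probabilities $\frac14-\frac\sigma8$, $\frac12+\frac\sigma8$, and $\frac34-\frac\sigma8$, respectively. Otherwise return to $j$.
\end{enumerate}
Both operations are monotone. Together they move $j$ to $j+1$ with probability $\frac12+\gamma\xi_{t,j}$, where $\xi_{t,j}=a_{t,j}\sigma_{t,j}$. A last operation maps $j$ to $1$ with probability
\[
\beta(j)=\min\{1,\max\{0,(j-T/2+2k)/(5k)\}\},
\]
and to $0$ otherwise. Let $Z$ be the probability that the output is $1$, as a function of the signs.

We run $r$ such walks, with independent signs, on disjoint consecutive parts of the line, each with mass $1/r$. The starting distribution is built by unions, and each later operation acts on all walks at once. Walk $i\in\{0,\dots,r-1\}$ outputs $2i$ or $2i+1$ in place of $0$ or $1$. Then $F(2i)=(i+1-Z)/r$, with $Z$ referring to walk $i$. The nesting depth is $2T+1$. We query a uniformly random walk $i$, and norms below are taken over the signs and $i$.

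Write $Z=\sum_{m\ge0}\gamma^mZ_m$, where $Z_m$ is homogeneous and multilinear of degree $m$ in the $\xi_{t,j}$, and let $Z_1=\sum c_{t,j}\xi_{t,j}$.

\begin{claim}\label{clm:chaos}
We have $0\le c_{t,j}\le k^{-2}$ and $\|Z_1\|_2\ge1/(12\sqrt k)$. For all $m\ge1$, $\|Z_m\|_2\le2^{m-1}/\sqrt k$.
\end{claim}
\begin{proof}
Define commuting operators $Af(j)=(f(j)+f(j+1))/2$ and $Df(j)=f(j+1)-f(j)$. The transition operator of round $t$ is $A+\gamma\,\mathrm{diag}(\xi_t)D$. For $t_1<\dots<t_m$, the coefficient of $\prod_l\xi_{t_l,j_l}$ in $Z_m$ is therefore
\[
(uA^{t_1-1})(j_1)\cdot\prod_{l=1}^{m-1}(DA^{t_{l+1}-t_l-1})(j_l,j_{l+1})\cdot(A^{T-t_m}D\beta)(j_m).
\]
The first and last factors lie in $[0,1/k]$, which bounds $c_{t,j}$. Also $\sum_j(uA^t)(j)^2\le1/k$. Let $e_t$ be the squared Euclidean norm of a row of $A^t$. By the parallelogram law, a row of $DA^t$ has squared norm $4(e_t-e_{t+1})$, and these sum over $t\ge0$ to at most $4$. Summing the squared coefficients gives $\|Z_m\|_2^2\le T\cdot k^{-1}\cdot4^{m-1}\cdot k^{-2}=4^{m-1}/k$.

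For the lower bound, let $X_t$ be the walk with transition operator $A$ and $X_0\sim u$. By Kolmogorov's inequality, with probability at least $3/4$ we have $|X_t-X_0-t/2|\le k$ for all $t\le T$. On this event, $X_{t-1}$ lies in a fixed set $I_t$ of at most $3k$ integers, and $D\beta(X_{T-1})=1/(5k)$. Hence
\[
\sum_{j\in I_t}c_{t,j}=\E\big[\mathbf 1[X_{t-1}\in I_t]\,D\beta(X_{T-1})\big]\ge\frac3{20k}.
\]
By Cauchy--Schwarz, $\sum_jc_{t,j}^2\ge3/(400k^3)$. Summing over $t$ gives $\|Z_1\|_2^2\ge3/(400k)\ge1/(144k)$.
\end{proof}

\begin{claim}\label{clm:mse}
If a deterministic sketch has $S\le rk/1152$ bits, then every estimate $\hat Z$ computed from the final sketch and $i$ satisfies $\|Z-\hat Z\|_2\ge10^{-4}/\sqrt k$.
\end{claim}
\begin{proof}
Let $\Pi$ consist of all signs $\sigma$ and the sketches after every operation. Let $a_t$ be the vector of first signs of round $t$, over all walks. Given $\Pi$, the only constraint on $a_t$ is that it transforms the sketch before its operation into the sketch after it. So the conditional law of $a_t$ is determined by these two sketches. The earlier one is independent of $a_t$, and the later one has $S$ bits. Thus the mutual information between $a_t$ and $\Pi$ is at most $S$ bits. Put $\bar a_{t,j}=\E[a_{t,j}\mid\Pi]$. Pinsker's inequality and subadditivity of Shannon entropy give $\sum\E\,\bar a_{t,j}^2\le2S$ for each $t$, where the sum is over all $j$ and all walks.

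We have $\E[Z_1\mid\Pi,i]=\sum c_{t,j}\sigma_{t,j}\bar a_{t,j}$, with the signs of walk $i$. The terms are orthogonal, since $\bar a_{t,j}$ does not depend on the signs $\sigma$ of rounds $t$ and later. Averaging over $i$,
\[
\|\E[Z_1\mid\Pi,i]\|_2^2\le T\cdot k^{-4}\cdot\frac{2S}r\le\frac1{576k}.
\]
By Claim~\ref{clm:chaos}, $Z_1$ is then at distance at least $1/(24\sqrt k)$ from every function of $(\Pi,i)$. The term $Z_0$ is constant, and $\|\sum_{m\ge2}\gamma^mZ_m\|_2\le4\gamma^2/\sqrt k$. Hence $\sqrt k\,\|Z-\hat Z\|_2\ge\gamma/24-4\gamma^2\ge10^{-4}$.
\end{proof}

To pass from mean squared error to failure probability, we use Bonami's inequality.

\begin{fact}[see {\cite[Chapter~9]{OD14}}]\label{fact:bonami}
A multilinear polynomial $f$ of degree at most $m$ in independent uniform signs satisfies $\|f\|_4\le3^{m/2}\|f\|_2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
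Let $k$ be the largest even integer with $2k^2+1\le d$ and $k\le10^{-10}\eps^{-2}$. Let $r=\lfloor10^{-5}/(\eps\sqrt k)\rfloor\ge1$. The instance has $\poly(1/\eps)$ leaves. By taking the median of a constant number of copies, reduce the failure probability of the sketch to $10^{-20}$. Then fix the random bits so that this bound holds over the random signs and $i$.

Put $Y=\sqrt k\,(Z-Z_0)$. By Claim~\ref{clm:chaos} and Fact~\ref{fact:bonami}, $\|Y\|_4\le\sum_{m\ge1}(\gamma\sqrt3)^m2^{m-1}\le1$. When the sketch succeeds, it estimates $Y$ within $\sqrt k\,r\eps\le10^{-5}$. Let $\hat Y$ be this estimate clipped to $[-B,B]$, where $B=10^5$. Clipping $Y$ changes it by at most $Y^2/B$, so
\[
\|Y-\hat Y\|_2\le1/B+10^{-5}+2B\cdot10^{-10}<10^{-4}.
\]
By Claim~\ref{clm:mse}, the amplified sketch has more than $rk/1152$ bits. Hence $S=\Omega(rk)=\Omega(\sqrt k/\eps)$, which is the claimed bound.
\end{proof}

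\subsection{Deterministic Sketches}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $k=S+1$. For $a\in\{0,1\}^k$, let $\mu_a$ be the distribution on $\{1,\dots,k+1\}$ with $F_{\mu_a}(j)=(2j-a_j)/(4k)$ for $1\le j\le k$. It is the output of one operation that ignores both operands. Two vectors $a\ne a'$ receive the same sketch. Choose $j$ with $a_j\ne a'_j$ and apply the threshold $x\mapsto\mathbf 1[x>j]$. We obtain two Bernoulli variables whose means differ by $1/(4k)$ and whose sketches are equal.

Do this at each of $m=256k^2$ positions, and add up the results. One formula takes the larger mean at every position, and another takes the smaller. They have the same final sketch. Their means differ by $m/(4k)=4\sqrt m$, and both variances are at most $m/4$. By Chebyshev's inequality, the midpoint of the two means has rank at most $1/16$ in one formula and at least $15/16$ in the other. So the sketch errs by more than $1/3$ on one of them. Both formulas have $3m$ leaves and nesting depth $2$. A correct sketch therefore has $768(S+1)^2>n$.
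\end{proof}

\section{Discussion and Open Problems}

Relative-error quantile sketches of polylogarithmic size can be composed through arbitrary monotone operations. Up to logarithmic factors, the optimal size is $\eps^{-1}$ for unions and sums in any order, and $\eps^{-2}$ in general. Between these cases, our bounds leave a gap between $d^{1/4}$ and $d^{1/2}$. The hard instance uses operations with long descriptions, and we do not know whether size nearly linear in $1/\eps$ is possible for sums and maxima that alternate to unbounded depth. It is also open whether the factor $\log^{1.5}n$ for unions and sums can be removed.

\appendix
\section{Proofs of Corollaries~\ref{cor:all} and~\ref{cor:time}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
This is the usual net argument, as in~\cite[Appendix~B]{CKLTV23}. By unbiasedness, each summary is supported inside the support of the true distribution. So we may identify a query with an initial segment of that support, and the median estimate is nondecreasing in the segment.

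Let $\alpha_0=0$ and $\alpha_{i+1}=\min\{1,\alpha_i+\eps\max\{\alpha_i,\tau\}\}$. This sequence reaches $1$ in $O(L/\eps)$ steps. For each $i$, select the smallest and the largest segment with mass in $[\alpha_i,\alpha_{i+1}]$, if there is one. By a union bound, all selected segments are estimated accurately. Any query $y$ lies between two selected segments whose masses are within $\eps\max\{F(y),\tau\}$ of $F(y)$. Its error is thus at most $3\eps\max\{F(y),\tau\}$, and we rescale $\eps$.
\end{proof}

For Corollary~\ref{cor:time}, we avoid listing all pairs of items in an operation.

\begin{lemma}\label{lem:grid}
Let $\mu'$ and $\mu''$ be distributions on totally ordered sets, and let $\eta\le1/2$. An $\eta$-summary of $\mu'\otimes\mu''$ can be sampled with $\eta^{-2/3}\polylog\frac1{\eta\tau}$ evaluations of $Q_{\mu'}$ and $Q_{\mu''}$.
\end{lemma}
\begin{proof}
For a parameter $\theta\le1$, let $q_1=\eta\tau/2$ and $q_{j+1}=\min\{1/2,(1+\theta)q_j\}$. Cutting $(0,1)$ at the points $q_j$ and $1-q_j$ gives $J=O(\theta^{-1}\log\frac1{\eta\tau})$ open cells. Each cell $(a,b)$ other than the outer two has width at most $\theta\min\{a,1-b\}$. From each of the $J^2$ product rectangles, draw an independent uniform point, map it by $(Q_{\mu'},Q_{\mu''})$, and weight it by the area. This is unbiased.

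A test becomes a nonincreasing function $G$ on the unit square, say with mean $m$ and entropy $H$. A rectangle that uses an outer cell has area at most $\eta\tau/2$. As in Lemma~\ref{lem:compactor}, these rectangles contribute variance at most $\eta\tau H$.

For the other rectangles, first consider the indicator of a downward closed set of area $\alpha$. The set cuts at most one rectangle on each diagonal, so at most $2J$ in all. A cut rectangle has its lower corner in the set and its upper corner outside. By the bound on widths, its area is at most $\theta^2\min\{\alpha,1-\alpha\}$. The standard deviation is thus at most $\sqrt{2J}\,\theta^2\min\{\alpha,1-\alpha\}$.

Now write $G=\int_0^1\mathbf 1[G>t]\,dt$, and let $\alpha_t$ be the area of $\{G>t\}$. Pinsker's inequality gives
\[
\int_0^1\min\{\alpha_t,1-\alpha_t\}\,dt\le\E|G-m|\le\sqrt{2mH}.
\]
By Minkowski's inequality, these rectangles contribute variance at most $4J\theta^4mH$. This is at most $\eta mH$ for a suitable $\theta=\Theta((\eta/\log\frac1{\eta\tau})^{1/3})$. The total variance is at most $\eta(m+\tau)H$, and~\eqref{eq:varent} finishes the proof.
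\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
In Algorithm~\ref{alg:combine}, replace every product of two distributions by the summary of Lemma~\ref{lem:grid}, then apply the composition or the operation, sort, and compact. A product on $\calM\times\calM$ is a mixture of four products of distributions on chains. We sample these independently and recombine them by Lemma~\ref{lem:product}. Each such step now adds $2\eta$ to the error in place of $\eta$, so we halve $\eta$.

The leaves create $n$ entries, and each step turns two entries into one. So there are fewer than $n$ steps, including the final fold. Each takes time $\eta^{-2/3}\polylog\frac1{\eta\tau}$, where $1/\eta=O(\eps^{-2}L(d+\log n))$. Repeating $O(\log\frac1\delta)$ times gives the claimed bound.
\end{proof}

\end{document}
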